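# Period-Two Limits of Fixed-Radius SQP with Small Box Trust Regions in Generic Trajectory Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sequential Quadratic Programming (SQP) for trajectory optimization is sometimes run with a fixed trust region and no step acceptance test. This iteration need not converge, even near a global minimizer, and we determine what it does instead. We consider smooth nonlinear dynamics and inequality constraints with linearly independent active gradients, a strongly convex quadratic cost, and a box trust region on the inputs. For almost every reference and box shape, and all sufficiently small radii, every run from a given feasible sublevel set converges to a KKT point or to an exact two-cycle. No small-residual or second-order optimality condition is required. To leading order, the possible oscillations are the stationary points of an explicit quadratic program, which is the same for trajectory-sensitivities-based and multistage linearization. We also determine which oscillations attract. A vehicle example has exponentially many attracting oscillations, and a degenerate example with aperiodic runs shows that genericity cannot be dropped.**

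## I. Introduction

Trajectory optimization problems are commonly solved by repeatedly linearizing their constraints. Wu, Fisher and Smith [1] compare two such methods. SQP-TS simulates the system after each step and linearizes with trajectory sensitivities, while LSQP linearizes stage by stage. Both keep the trust-region radius fixed and accept every step, and the largest radius at which a method still terminates is used to measure its accuracy. In this paper we ask what these iterations do when they do not converge.

Near a solution, the two methods are Gauss–Newton single and multiple shooting. Baumgärtner, Messerer and Diehl [2] show that they have the same local contraction factor, and that the solution repels when this factor exceeds one. Up to borderline cases, a minimizer attracts precisely when it remains a minimizer after the reference is reflected through it. This *mirror problem* is due to Bock and coauthors [3], [4]. These results do not describe what happens once the iterates are repelled and the trust region becomes active.

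Period-two behavior is known for iterations with an exact symmetry. Examples are symmetric threshold networks [5], their convex generalizations [6], and unit steps toward a neighborhood average on a graph [7]. Our two-step energy function is adapted from that literature. In optimization, the closest result we know is that of Arora, Li and Panigrahi [8]: normalized gradient descent on a convex quadratic with a simple top eigenvalue converges to a two-cycle, outside exceptional runs. Two-cycles of gradient descent on special nonquadratic objectives are studied in [9], [10].

SQP has no exact symmetry, because its model Hessian and its constraints change at every step. Moreover, its two-cycles occur in continua, along which a small asymmetry could cause perpetual drift. We show that such drift can occur, but that generically it does not.

Our contributions are the following: (i) under a constraint qualification and a nondegeneracy assumption, we prove that for small box trust regions every run from a feasible sublevel set converges to an orbit of period one or two (Theorem 6), (ii) we classify the two-cycles and their stability through one quadratic program shared by both methods (Theorems 6 and 7), (iii) we prove that the nondegeneracy assumption is generic and cannot be omitted (Propositions 1 and 2), and (iv) we exhibit exponentially many attracting oscillations in a vehicle tracking problem.

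## II. Preliminaries

Let $q=(\mathbf x,\mathbf u)$ collect the states $x^1,\dots,x^T$ and inputs $u^0,\dots,u^{T-1}$, with $\mathbf u\in\mathbb R^N$ and $x^0$ given. Consider

$$
\begin{aligned}
\min_q\quad & J(q)=\tfrac12(q-q_r)^\top P(q-q_r)\\
\text{s.t.}\quad & x^{k+1}=g(x^k,u^k),\quad h(x^k,u^k)\le0,\quad 0\le k<T,
\end{aligned}\tag{1}
$$

where $P=\operatorname{diag}(Q,R)$ is positive definite and $g,h$ are $C^3$. Write $\mathbf x=G(\mathbf u)$ for the input-to-state map.

### A. Sequential Quadratic Programming

Both methods treat (1) as the minimization of a function $f(z)$ subject to $c_i(z)=0$ for $i\in\mathcal E$ and $c_i(z)\le0$ for $i\in\mathcal I$.

- For **SQP-TS**, $z=\mathbf u$ and $f(\mathbf u)=J(G(\mathbf u),\mathbf u)$. There are no equalities, the inequalities are evaluated along $G(\mathbf u)$, and $B(z)=G'^\top QG'+R$.
- For **LSQP**, $z=q$ and $f=J$. The equalities are the defects $x^{k+1}-g(x^k,u^k)$, and $B(z)=P$.

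In either case, $f$ has compact sublevel sets and $B(z)$ is positive definite. The iteration is $z_{s+1}=z_s+d_s$, where $d_s$ solves the following subproblem at $z=z_s$:

$$
\begin{aligned}
\min_d\quad & \nabla f(z)^\top d+\tfrac12d^\top B(z)d\\
\text{s.t.}\quad & c_i(z)+\nabla c_i(z)^\top d=0,\quad i\in\mathcal E,\\
& c_i(z)+\nabla c_i(z)^\top d\le0,\quad i\in\mathcal I,\\
& Ed\in\Delta K.
\end{aligned}\tag{2}
$$

Here $E$ extracts the inputs, $\Delta>0$ is fixed, and $K=\prod_{j=1}^N[-w_j,w_j]$ with $w_j>0$. The infinity norm used in [1] corresponds to $w_j=1$.

The Karush–Kuhn–Tucker (KKT) conditions characterize the solution of (2). We write stationarity as

$$
\nabla f+B(z)d+\sum_i\lambda_i\nabla c_i+\Delta E^\top\nu=0,\qquad \nu\in N_K(Ed/\Delta),\tag{3}
$$

where $N_K$ is the normal cone.

### B. Notation

The norm $\|\cdot\|$ is Euclidean, and $c^\pm=\max(\pm c,0)$. The matrix $E_S$ consists of the rows of $E$ indexed by $S$. A symmetric matrix is *nondegenerate on a subspace* if its restricted bilinear form is nonsingular. The zero subspace satisfies all nondegeneracy and definiteness conditions. A *two-cycle* is a pair of distinct points that the iteration exchanges.

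## III. Method

### A. The Mirror Subproblem

**Assumption 1.** The Linear Independence Constraint Qualification (LICQ) holds at every feasible point of (1).

Let $(z^*,\lambda^*)$ be a KKT pair. Let $\mathcal A$ index its active constraints, including the equalities, and let $A$ be their Jacobian. With $\mathcal L=f+\sum_i\lambda_ic_i$, define

$$
B=B(z^*),\qquad W=\nabla_z^2\mathcal L(z^*,\lambda^*),\qquad M=2B-W,
$$

and set $L=\ker A$ and $L_S=L\cap\ker E_S$.

For LSQP, $W=P+\sum_i\lambda_i^*\nabla^2c_i$ and $M=P-\sum_i\lambda_i^*\nabla^2c_i$. Thus $M$ is the Lagrangian Hessian of the mirror problem, whose reference is $2q^*-q_r$. We minimize it over the trust region:

$$
\min_a\ \tfrac12a^\top Ma\quad\text{s.t.}\quad Aa=0,\quad Ea\in K.\tag{4}
$$

A *pattern* at $z^*$ is a KKT point of (4), that is, a feasible $a$ with

$$
Ma+A^\top\mu_a+E^\top\xi=0,\qquad \xi\in N_K(Ea).\tag{5}
$$

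Its saturated set is $S=\{j:|(Ea)_j|=w_j\}$. We call the pattern *regular* if

1. the rows of $A$ and $E_S$ are linearly independent,
2. $\xi_j\neq0$ for all $j\in S$, and
3. $W$ and $M$ are nondegenerate on $L_S$.

The zero vector is always a pattern.

The map $a\mapsto(G'a,a)$ identifies the space $L$ of SQP-TS with that of LSQP. It preserves $B$ by definition. It also preserves $W$, by the chain rule and stationarity of the Lagrangian. Hence **the two methods have the same patterns**, with the same regularity.

**Assumption 2.** At every KKT point of (1), strict complementarity holds and every pattern is regular.

Regularity of the zero pattern makes $W$ nondegenerate on $L$. Therefore

$$
(z,\lambda_{\mathcal A})\mapsto(\nabla_z\mathcal L,\ c_{\mathcal A})\tag{6}
$$

is a local diffeomorphism at each KKT pair. With strict complementarity, this shows that KKT points are isolated. By LICQ they form a closed set, so each sublevel set contains finitely many.

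Each KKT point also has finitely many patterns. Indeed, two patterns with the same saturated set and signs differ by a vector of $L_S$ that is $M$-orthogonal to $L_S$, so they coincide.

### B. Genericity

**Proposition 1.** *Let Assumption 1 hold.*

*(a) For almost every $q_r$, Assumption 2 holds for almost every $w$.*

*(b) Suppose there are no inequalities, and fix any $w$. With $R$ replaced by $R+tI$, Assumption 2 holds for almost every $(q_r,t)$ with $t>0$.*

*Proof.* (a) Use the LSQP variables. The feasible points with a given active set $\mathcal A$ form a manifold $\Sigma$ of codimension $|\mathcal A|$. A pair $(q,\lambda)\in\Sigma\times\mathbb R^{\mathcal A}$ is stationary exactly when

$$
q_r=q+P^{-1}A(q)^\top\lambda.\tag{7}
$$

The right side is a $C^1$ map between manifolds of equal dimension, so it maps null sets to null sets.

Fix $q$ and $S$. The determinants of $P\pm\sum_i\lambda_i\nabla^2c_i(q)$ restricted to $L_S$ are polynomials in $\lambda$, and they are positive at $\lambda=0$. By Fubini's theorem, the Borel set of pairs at which one of these determinants or some $\lambda_i$ vanishes is null. Hence, for almost every $q_r$, all KKT points satisfy strict complementarity, with $W$ and $M$ nondegenerate on every $L_S$. These points are isolated, and so countable.

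Fix one of them, a set $S$, and signs $\sigma_j$. A pattern with these data satisfies $E_Sa=b$, where $b=(\sigma_jw_j)_{j\in S}$. If $E_S:L\to\mathbb R^S$ is not onto, such a pattern exists only for a null set of $w$. If it is onto, condition 1 holds, and (5) determines $a$ and $\xi_S$ as linear functions of $b$. The map $b\mapsto\xi_S$ is injective, because $M$ is nondegenerate on $L$. Each $\xi_j$ is therefore a nonzero linear function of $w$, and condition 2 holds almost everywhere.

(b) Condition 1 is automatic. For fixed $(q,\lambda)$, the forms $W$ and $M$ in input coordinates equal $tI$ plus matrices independent of $t$. Their principal minors are monic polynomials in $t$. For each $S$ and choice of signs, $\xi_S$ is rational in $t$ and equals $-tb+O(1)$ as $t\to\infty$. Thus only finitely many $t$ are exceptional. Apply Fubini's theorem and the map $(q,\lambda,t)\mapsto(q_r,t)$ given by (7). □

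## IV. Examples

These examples have no inequalities, and use $w_j=1$, $Q=I$ and zero reference input. Matrices are written in input coordinates. The first two examples use Theorem 7, which shows that a regular pattern with $L_S=\{0\}$ attracts an open set of initial points.

### A. Application to a Vehicle Model

Consider a unit-speed vehicle steered by its heading,

$$
x^{k+1}=x^k+(\cos u^k,\sin u^k),\qquad x^0=0.
$$

Let $R=\rho I$, and take the slightly faster reference $x_r^k=((1+\omega)k,0)$ with $\omega>0$. The input $\mathbf u^*=0$ minimizes every term of the cost and is the unique global minimizer. Expanding the cost there gives

$$
B=\rho I+\Gamma,\qquad W=B+\operatorname{diag}(\tau),\qquad M=B-\operatorname{diag}(\tau),
$$

where, for $0\le i,j<T$,

$$
\Gamma_{ij}=T-\max(i,j),\qquad \tau_j=\tfrac12\omega(T-j)(T+j+1).
$$

Let $a\in\{\pm1\}^T$ satisfy $a_{2i+1}=-a_{2i}$ whenever both entries exist. Its partial sums lie in $\{0,\pm1\}$, so $(\Gamma a)_j=\sum_{k>j}\sum_{i<k}a_i$ has modulus at most $T-j$. Consequently,

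$$
a_j(Ma)_j\le(T-j)\left(1+\rho-\tfrac12\omega(T+1)\right).
$$

If $\omega(T+1)>2(1+\rho)$, every such $a$ is a regular pattern with $L_S=\{0\}$. Identifying $a$ with $-a$, both methods then have at least $2^{\lceil T/2\rceil-1}$ attracting families of two-cycles at every sufficiently small radius.

These cycles lie within $O(\Delta)$ of a minimizer that satisfies LICQ and the second-order sufficient conditions. The local guarantees in [1, Theorems 2 and 4] therefore need an additional curvature hypothesis, such as the one in [2].

### B. Example with a Saddle Point

Take $T=1$, $g(u)=u_1u_2$, $x_r=-2$ and $R=I$. At the origin,

$$
W=\begin{bmatrix}1&2\\2&1\end{bmatrix},\qquad M=\begin{bmatrix}1&-2\\-2&1\end{bmatrix}.
$$

The origin is a strict saddle, and $a=(1,1)$ is a regular pattern with $L_S=\{0\}$. For every small radius, an open set of runs oscillates around this saddle forever.

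### C. Example with Perpetual Drift

Take $T=1$ and $R=I$. With $u=(\zeta,y)\in\mathbb C\times\mathbb R\cong\mathbb R^3$, let

$$
g(u)=\left(e^{iy^2/2}\zeta,\ \tfrac12|\zeta|^2,\ \tfrac12y^2\right),\qquad x_r=(0,-2,-2).
$$

The reduced cost $f=2|\zeta|^2+\frac18|\zeta|^4+\frac32y^2+\frac18y^4+4$ is strongly convex. At its minimizer $M=\operatorname{diag}(0,0,-1)$, so Assumption 2 fails.

**Proposition 2.** *For every $\Delta\in(0,1]$, SQP-TS has a run on this problem along which $\|u_{s+2}-u_s\|$ is a positive constant. For all but countably many such $\Delta$, the run is dense in a pair of circles.*

*Proof.* Define $\vartheta\in(0,\pi/2)$ and $r>0$ by

$$
\sin\vartheta=\frac{\Delta^2}{4},\qquad r^2=\frac{4(1-\cos\vartheta)}{1+2\cos\vartheta}.
$$

Since $\cos\vartheta>0.9$, we have $r\le\Delta^2/4$.

Suppose $|\zeta|=r$ and $|y|=\Delta/2$, and write the step as $(\zeta(\alpha+i\beta),\eta)$. Up to a constant, twice the objective of (2) is

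$$
r^2\left[2(1+\alpha)^2+\beta^2+(\beta+y\eta)^2\right]+\left(\tfrac{r^2}{2}+r^2\alpha+2\right)^2+(y+\eta)^2+\left(\tfrac{y^2}{2}+y\eta+2\right)^2.
$$

First impose only the bound $|\eta|\le\Delta$. Minimizing over $\alpha$ and $\beta$ gives

$$
1+\alpha=-\frac{4-r^2}{4+2r^2}=-\cos\vartheta,\qquad \beta=-\frac{y\eta}{2}.
$$

The remaining quadratic in $\eta$ has unconstrained minimizer

$$
-y\,\frac{3+y^2/2}{1+y^2+r^2y^2/2}.
$$

The fraction exceeds $2$, so the bound gives $\eta=-2y$ and $\beta=\sin\vartheta$. The change in $\zeta$ has modulus at most $2r<\Delta$, so this step solves (2). The iteration therefore sends $(\zeta,y)$ to $(-e^{-i\vartheta}\zeta,-y)$. Both claims follow, the second whenever $\vartheta/\pi$ is irrational. □

## V. Convergence Analysis

Until Theorem 7, let Assumptions 1 and 2 hold, fix $J_0\in\mathbb R$, and consider runs from feasible points with $f(z_0)\le J_0$. The constants $C$, the constants in $O(\cdot)$, and the smallness thresholds for $\Delta$ depend only on the problem, $w$ and $J_0$.

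We first confine each run to an $O(\Delta)$ neighborhood of a single KKT point.

**Lemma 3.** *For small $\Delta$, every subproblem of the run is feasible. There is a KKT pair $(z^*,\lambda^*)$ with $f(z^*)\le J_0+1$ such that, for all large $s$,*

$$
\|z_s-z^*\|+\|\lambda_s-\lambda^*\|\le C\Delta,\qquad \|\nu_s\|\le C,\tag{8}
$$

*and the active linearized constraints in (2) are exactly those in $\mathcal A$.*

*Proof.* Let $\theta(z)$ be the largest constraint violation, and let $\Omega=\{\theta=0,\ f\le J_0+1\}$. By LICQ and compactness, there are $\eta>0$ and a neighborhood of $\Omega$ on which the gradients of the *nearly active* constraints are uniformly linearly independent. These are the equalities and the inequalities with $c_i\ge-\eta$.

Suppose $f(z)\le J_0+1$ and $\theta(z)\le\Delta$. Every feasible $d$ in (2) satisfies $\|d\|\le C\Delta$. For LSQP this follows by solving the linearized dynamics forward in time. Taylor's theorem gives $\theta(z+d)\le\kappa\Delta^2$ for a constant $\kappa$. Set

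$$
Z=\{\theta\le\kappa\Delta^2,\ f\le J_0+1\}.
$$

For small $\Delta$, this set lies in the above neighborhood, and $\kappa\Delta^2\le\Delta$.

*One step.* For $z\in Z$, choose $b=O(\Delta^2)$ such that $\nabla c_i^\top b=-c_i$ for the equalities and $\nabla c_i^\top b=-c_i^+$ for the nearly active inequalities. For small $\Delta$, the vector $b$ is feasible in (2) and $Eb\in\frac12\Delta K$. Thus (2) has a solution $d$, and $\lambda$ is supported on the nearly active constraints.

Multiply (3) by $d-b$. Complementarity gives $\lambda_i\nabla c_i^\top(d-b)=\lambda_ic_i^-$ for inequalities, and this term vanishes for equalities. Also,

$$
\nu^\top E(d-b)\ge\tfrac12\Delta\sum_jw_j|\nu_j|.
$$

Since $f(z)-f(z+d)=-\nabla f^\top d+O(\Delta^2)$, we obtain

$$
f(z)-f(z+d)\ge\tfrac12\Delta^2\sum_jw_j|\nu_j|+\sum_{i\in\mathcal I}\lambda_ic_i^--C\Delta^2.\tag{9}
$$

In particular, one step increases $f$ by at most $C\Delta^2$.

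*Steps with little descent.* Fix $\gamma\ge1$, and call a step from $Z$ *$\gamma$-quiet* if it decreases $f$ by at most $\gamma\Delta^2$. Constants in this part may depend on $\gamma$. For such a step, (9) and (3) give

$$
\nu=O(1),\qquad \sum_{i\in\mathcal I}\lambda_ic_i^-=O(\Delta^2),\qquad \nabla_z\mathcal L(z,\lambda)=O(\Delta).
$$

Uniform independence bounds $\lambda$. Every cluster point of such pairs $(z,\lambda)$ as $\Delta\to0$ is therefore a KKT pair in $\Omega$. For small $\Delta$, the pair is consequently close to one of these finitely many pairs $(z^*,\lambda^*)$.

The constraints outside $\mathcal A$ are then inactive in (2). By strict complementarity, the inequalities in $\mathcal A$ have multipliers bounded away from zero. They are thus active in (2), and $c_{\mathcal A}(z)=O(\Delta^2)$. Inverting (6) proves (8) for this step. Moreover,

$$
f(z)-f(z^*)=\mathcal L(z,\lambda^*)-\mathcal L(z^*,\lambda^*)-\lambda^{*\top}c(z)=O(\Delta^2).\tag{10}
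$$

*The whole run.* Take $\gamma=1$. We show by induction that $f(z_s)\le J_0+C_1\Delta^2$ for a constant $C_1$, so the run stays in $Z$. A step that is not quiet decreases $f$. At a quiet step, (10) gives $f(z^*)\le J_0+O(\Delta^2)$. There are finitely many KKT values in $\Omega$, so $f(z^*)\le J_0$ for small $\Delta$. Then (9) and (10) give $f(z_{s+1})\le J_0+2C\Delta^2$, and we may take $C_1=2C$.

Since $f$ is bounded below, infinitely many steps are quiet. Let $s<t$ be consecutive quiet steps, associated with $z^*$ and $z^{**}$. Then

$$
f(z^{**})\le f(z^*)+C\Delta^2-(t-s-1)\Delta^2.
$$

For small $\Delta$, the associated KKT values are therefore nonincreasing, and so eventually constant. From then on $t-s\le C+1$. Hence $\|z^{**}-z^*\|=O(\Delta)$, which forces $z^{**}=z^*$.

Between quiet steps $f$ decreases, so all late iterates satisfy $z_s=z^*+O(\Delta)$ and $f(z_s)=f(z^*)+O(\Delta^2)$. All late steps are thus $\gamma$-quiet for one constant $\gamma$, and the preceding part applies to them. □

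Discard an even number of initial steps, so that Lemma 3 holds for all $s\ge0$. Write

$$
z_s=z^*+\Delta v_s,\qquad (\lambda_s-\lambda^*)_{\mathcal A}=\Delta\mu_s,\qquad p_s=v_{s+1}-v_s.
$$

The vectors $v_s,\mu_s,\nu_s$ are $O(1)$. Expanding (3) and the active constraints gives

$$
Wv_s+Bp_s+A^\top\mu_s+E^\top\nu_s=\varphi(v_s,v_{s+1},\mu_s),\tag{11}
$$

$$
Av_{s+1}=\psi(v_s,v_{s+1}),\qquad \nu_s\in N_K(Ep_s).\tag{12}
$$

Since the data are $C^3$, the remainders $\varphi,\psi$ and their first derivatives are $O(\Delta)$ on bounded sets.

We measure the deviation from period two by

$$
e_s=v_{s+1}-v_{s-1}=p_s+p_{s-1},\qquad D_s=\tfrac12e_s^\top Be_s+\nu_s^\top Ee_s.
$$

The box is symmetric, so $-Ep_{s-1}\in K$ and hence $\nu_s^\top Ee_s\ge0$. Subtracting (12) at $s-2$ from (12) at $s$ gives

$$
\|Ae_s\|\le C\Delta(\|e_s\|+\|e_{s-1}\|),\qquad s\ge2.\tag{13}
$$

**Lemma 4.** *For every $k\ge2$,*

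$$
\sum_{s=2}^kD_s\le C+C\Delta\sum_{s=2}^k\|e_s\|.
$$

*Proof.* The energy $V_s=v_{s-1}^\top Wv_s+\frac12p_{s-1}^\top Bp_{s-1}$ is $O(1)$. By symmetry of $W$ and $B$, followed by (11),

$$
\begin{aligned}
V_{s+1}-V_s&=(Wv_s+Bp_s)^\top e_s-\tfrac12e_s^\top Be_s\\
&=-D_s+\varphi^\top e_s-\mu_s^\top Ae_s.
\end{aligned}
$$

Apply (13) and sum. □

The error in Lemma 4 is linear in $e_s$, so the quadratic part of $D_s$ cannot absorb it. The following lemma supplies the linear estimate that is needed. It uses complementarity in the saturated directions and hyperbolicity in the others.

**Lemma 5.** *For small $\Delta$ and every $k\ge2$,*

$$
\sum_{s=2}^k\|e_s\|\le C+C\sum_{s=2}^kD_s.
$$

*Proof.* Put $a_s=(-1)^sp_s$ and $\xi_s=(-1)^s\nu_s$. Then $\xi_s\in N_K(Ea_s)$ and $a_s-a_{s-1}=(-1)^se_s$. Subtracting consecutive instances of (11) gives

$$
B(a_s+a_{s-1})-Wa_{s-1}+(-1)^sA^\top(\mu_s-\mu_{s-1})+E^\top(\xi_s+\xi_{s-1})=O(\Delta).\tag{14}
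$$

Also, $Aa_s=O(\Delta)$.

Consider the finitely many patterns at KKT points in $\Omega$. Choose $\varepsilon>0$ such that $2\varepsilon$ is smaller than:

- every distance between distinct patterns at the same point,
- every $w_j$, and every slack $w_j-|(Ea)_j|$ with $j\notin S$, and
- every $|\xi_j|$ with $j\in S$.

There is $\delta>0$ such that, whenever $\Delta\le\delta$ and $D_s\le\delta$, some pattern $a$ at $z^*$ and its multiplier $\xi$ satisfy

$$
\|a_s-a\|\le\varepsilon,\qquad \|a_{s-1}-a\|\le\varepsilon,\qquad \|\xi_s+\xi_{s-1}-\xi\|\le\varepsilon.\tag{15}
$$

Otherwise, take a convergent sequence of counterexamples with $\Delta,D_s\to0$. The limits of $a_s$ and $a_{s-1}$ agree. The graph of $N_K$ is closed and its values are convex cones, so (14) tends to (5). This is a contradiction.

Call $s$ *calm* if $D_s\le\delta$. Let $I$ be a maximal interval of calm indices in $[2,k]$. By the choice of $\varepsilon$, a single pattern $a$ serves throughout $I$. Let $S$ be its saturated set and $\sigma_j$ its signs. For $s\in I$, both $\nu_s$ and $\nu_{s-1}$ are supported on $S$. All terms below are bounded, so omitting a bounded number of terms at the ends of $I$ costs only a constant.

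*Saturated directions.* For $j\in S$, define

$$
y_{s,j}=w_j-\sigma_j(Ea_s)_j,\qquad \pi_{s,j}=\sigma_j\xi_{s,j}.
$$

These numbers are nonnegative and have product zero. By (15), $\pi_{s,j}+\pi_{s-1,j}\ge\varepsilon$ for $s\in I$. Therefore

$$
\begin{aligned}
D_s\ge\nu_s^\top Ee_s&=\sum_{j\in S}\pi_{s,j}(y_{s-1,j}-y_{s,j})\\
&=\sum_{j\in S}(\pi_{s,j}+\pi_{s-1,j})\,y_{s-1,j}\ \ge\ \varepsilon\|y_{s-1}\|_1.
\end{aligned}\tag{16}
$$

Since $\|E_Se_s\|=\|y_s-y_{s-1}\|$, it follows that $\sum_I\|E_Se_s\|\le C+C\sum_ID_s$.

Split $e_s=t_s+r_s$ with $t_s\in L_S$ and $r_s\perp L_S$. Then $\|r_s\|\le C(\|Ae_s\|+\|E_Se_s\|)$, and (13) gives

$$
\sum_I\|r_s\|\le C+C\sum_ID_s+C\Delta\sum_I\|e_s\|.\tag{17}
$$

*Unsaturated directions.* For $s-1,s\in I$, subtract (11) at $s-2$ from (11) at $s$:

$$
\begin{aligned}
&Be_s-(B-W)e_{s-1}+A^\top(\mu_s-\mu_{s-2})+E^\top(\nu_s-\nu_{s-2})\\
&\qquad=O(\Delta)\left(\|e_s\|+\|e_{s-1}\|+\|\mu_s-\mu_{s-2}\|\right).
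\end{aligned}
$$

The vector $\nu_s-\nu_{s-2}$ is supported on $S$, and the rows of $A$ and $E_S$ are independent. For small $\Delta$, this yields $\|\mu_s-\mu_{s-2}\|\le C(\|e_s\|+\|e_{s-1}\|)$.

Now project onto $L_S$, which removes both multiplier terms. With $\hat B,\hat W$ the forms restricted to $L_S$, we get

$$
t_s=(I-\hat B^{-1}\hat W)t_{s-1}+O\left(\|r_s\|+\|r_{s-1}\|+\Delta\|e_s\|+\Delta\|e_{s-1}\|\right).\tag{18}
$$

Here $I$ in the matrix expression denotes the identity. Since $\hat B$ is positive definite, this matrix is diagonalizable with real eigenvalues. It has no eigenvalue $1$ because $\hat W$ is nonsingular, and no eigenvalue $-1$ because $2\hat B-\hat W$ is nonsingular.

For a bounded scalar recursion $\chi_s=\ell\chi_{s-1}+b_s$, we have $\big||\chi_s|-|\ell||\chi_{s-1}|\big|\le|b_s|$. Summation gives

$$
\big|1-|\ell|\big|\sum|\chi_s|\le C+\sum|b_s|.
$$

Apply this to each eigencoordinate of (18), and use (17). Absorbing the term $C\Delta\sum_I\|e_s\|$ yields

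$$
\sum_I\|e_s\|\le C+C\sum_ID_s.\tag{19}
$$

Finally, at most $\delta^{-1}\sum_{s=2}^kD_s$ indices are not calm, and each contributes $O(1)$ to $\sum\|e_s\|$. The number of calm intervals exceeds the number of these indices by at most one. Summing (19) over the intervals proves the lemma. □

We can now state the global result.

**Theorem 6.** *Let Assumptions 1 and 2 hold, and fix $J_0$. There are $\bar\Delta,C>0$ with the following property. For $0<\Delta<\bar\Delta$, every run of SQP-TS or LSQP from a feasible point with cost at most $J_0$ is well defined and satisfies*

$$
\sum_{s=0}^\infty\|z_{s+2}-z_s\|<\infty.
$$

*The iteration exchanges the limits $z^e=\lim z_{2s}$ and $z^o=\lim z_{2s+1}$. There are a KKT point $z^*$ and a pattern $a$ at $z^*$ such that*

$$
\|z^e-z^*\|\le C\Delta,\qquad \|z^o-z^e-\Delta a\|\le C\Delta^2.
$$

*If $a=0$, the run converges to $z^*$. Otherwise it converges to a two-cycle.*

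*Proof.* Lemmas 4 and 5 give

$$
\sum_{s=2}^k\|e_s\|\le C+C\Delta\sum_{s=2}^k\|e_s\|.
$$

For small $\Delta$, both $\sum\|e_s\|$ and $\sum D_s$ are therefore finite. The limits $v^e$ and $v^o$ of the even and odd subsequences exist. Pass to a subsequence along which the even and odd multipliers also converge. The KKT conditions of (2) hold in the limit, so the iteration exchanges $z^e$ and $z^o$.

All large indices are calm, with a single pattern $a$. Let $p=v^o-v^e=\lim a_s$. By (16), $y_s\to0$, so $E_Sp=E_Sa$. Subtract the two limiting instances of (11) and (12), and write $\bar\mu=\mu^e-\mu^o$. This gives

$$
\begin{aligned}
Mp+A^\top\bar\mu+E^\top(\nu^e-\nu^o)&=O(\Delta)(\|p\|+\|\bar\mu\|),\\
Ap&=O(\Delta)\|p\|,
\end{aligned}
$$

where $\nu^e-\nu^o$ is supported on $S$. By regularity, the matrix

$$
\begin{bmatrix}M&A^\top&E_S^\top\\A&0&0\\E_S&0&0\end{bmatrix}
$$

is invertible. Subtracting (5) therefore gives

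$$
\|p-a\|+\|\bar\mu-\mu_a\|\le C\Delta(\|p\|+\|\bar\mu\|).\tag{20}
$$

Thus $p=a+O(\Delta)$, which is nonzero for small $\Delta$ if $a\ne0$.

If $a=0$, then $\mu_a=0$, and (20) forces $p=0$. The zero step then solves (2) at $z^e$, so $z^e$ is a KKT point. It lies within $O(\Delta)$ of $z^*$, and hence equals $z^*$. □

Conversely, every regular pattern occurs. The next result is local and needs no assumption on other patterns or other KKT points.

**Theorem 7.** *Let $z^*$ be a KKT point with LICQ and strict complementarity, and let $a\ne0$ be a regular pattern with saturated set $S$. There is $\varepsilon>0$ such that, for both methods and all sufficiently small $\Delta$, the following hold.*

*(a) For each $b\in\mathbb R^S$ with $\|b\|\le\varepsilon$, there is a two-cycle $\{z,z'\}$ within $O(\Delta)$ of $z^*$ such that*

$$
z'-z=\Delta a+O(\Delta^2),\qquad E_S\left(\tfrac12(z+z')-z^*\right)=\Delta b.
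$$

*(b) If $W$ and $M$ are positive definite on $L_S$, every run starting within $\varepsilon\Delta$ of $z^*-\frac12\Delta a$ converges to one of these cycles. Otherwise each of these cycles is unstable.*

*Proof.* For $v$ near $\mp a/2$, consider (11) and the equation in (12). Require $\nu$ to be supported on $S$, and add the equation $E_S(v'-v)=\pm E_Sa$. This is a linear system for $(v',\mu,\nu_S)$.

At $\Delta=0$ it is nonsingular, since $B$ is positive definite and the rows of $A$ and $E_S$ are independent. By (5), its solution at $v=\mp a/2$ is

$$
v'=\pm a/2,\qquad (\mu,\nu)=\pm\tfrac12(\mu_a,\xi).
$$

For small $\Delta$, it therefore defines maps $v'=\Phi_\pm(v)$ that are $O(\Delta)$-close in $C^1$ to affine maps. All remaining feasibility and multiplier sign conditions hold strictly, on neighborhoods of $\mp a/2$ that are independent of $\Delta$. Hence $\Phi_\pm$ are the actual rescaled steps.

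The two-step map $\Pi=\Phi_-\circ\Phi_+$ preserves $E_Sv$. At $\Delta=0$, the maps $\Phi_\pm$ share a linear part $\Lambda$. It sends $\ker E_S$ into $L_S$, and acts on $L_S$ as $I-\hat B^{-1}\hat W$. By regularity, $\Lambda^2-I$ is invertible on $\ker E_S$.

The implicit function theorem now gives a fixed point of $\Pi$ on each slice $E_S(v+a/2)=b$, at distance $O(\|b\|+\Delta)$ from $-a/2$. The calculation leading to (20) shows that its step is $a+O(\Delta)$. This proves (a).

The spectral radius of $\Lambda$ on $\ker E_S$ is less than one exactly when $0\prec\hat W\prec2\hat B$. In that case, $\Pi$ contracts the nearby part of each slice in a fixed adapted norm. After reducing $\varepsilon$, this proves convergence. In every other case the spectral radius exceeds one. For small $\Delta$, the derivative of $\Pi$ then has an eigenvalue outside the unit circle, and the cycles are unstable. □

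**Corollary 8.** *Let Assumptions 1 and 2 hold, and let $z^*$ be a local minimizer at which $M$ is not positive definite on $L$. For every sufficiently small $\Delta$, both methods converge to two-cycles from an open set of initial points within $O(\Delta)$ of $z^*$.*

*Proof.* Second-order necessary conditions and nondegeneracy make $W$ positive definite on $L$. Since $M$ is nondegenerate on $L$, it has a negative direction there. The feasible set of (4) is compact, so (4) has a global minimizer $a\ne0$. At this pattern, $M$ is positive semidefinite on $L_S$, and hence positive definite by regularity. Apply Theorem 7. □

**Remark 9.** On a limiting cycle, either method changes the state trajectory by $\pm\Delta G'(\mathbf u^*)Ea+O(\Delta^2)$ per iteration. A stopping test with a fixed tolerance on this change is therefore passed at small radii whether or not the run converges. Averaging consecutive iterates does not remove the error, since the midpoints in Theorem 7(a) spread over a set of diameter of order $\Delta$.

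## VI. Conclusion

For generic problems satisfying LICQ, fixed-radius SQP with a small box trust region and a feasible start can fail to converge only by approaching a two-cycle. The possible oscillations and their stability are determined by the Lagrangian Hessian and its mirror image. They are the same for SQP-TS and LSQP, although the two methods need not select the same cycle from a given start.

The threshold $\bar\Delta$ depends on the problem and its horizon, and we have not estimated it. Our analysis does not cover the increasing penalty used in [1] for infeasible starts. It also leaves open the case of Euclidean trust regions, where the multiplier changes the curvature in the unsaturated directions and the recursion (18) no longer has a constant matrix.
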